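# Sharp Elicitation Rates for Robust Posterior Bounds under Refined Partial Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust bounds on a posterior expectation approach the ordinary Bayesian value as the prior is specified on finer partitions. We determine how many prior probabilities must be elicited to bring the bounds within $\varepsilon$ of each other. The objective is a ratio $\mathbb E[f]/\mathbb E[g]$, where the pair $(f,g)$ has an image of positive area, as is typical of posterior means in multiparameter models. With $k$ rounds of refinement, the least number of cells has order $\varepsilon^{-1-1/k}$. With unlimited rounds and arbitrary Borel cells, it has order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$, although each individual prior admits an adequate partition with $O(\varepsilon^{-1})$ cells. Randomised refinement removes the logarithm. Overlapping events reduce the number of probabilities to $\log_2(1/\varepsilon)+\Theta(\log\log(1/\varepsilon))$. None of these rates depends on the dimension of the parameter space.

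## 1. Introduction

Robust inference raises the following design problem. Let $K:=[0,1]^d$, and let $f,g:K\to[0,\infty)$ be bounded Borel functions with $\inf g>0$. After rescaling, $0\le f\le\frac12$ and $0<c\le g\le1$. For a Borel probability measure $\mathbb P$ on $K$, put
$$\Phi(\mathbb P):=\frac{\mathbb E_{\mathbb P}[f]}{\mathbb E_{\mathbb P}[g]}.$$
When $g$ is a likelihood, this is the posterior expectation of $f/g$. An assessor holds a prior $\mu$, unknown to the analyst, and reports its value on Borel sets on request. After reports on a finite family $\mathcal A$ of sets, the feasible priors and the *gap* between the robust bounds are
$$\mathcal D(\mathcal A,\mu):=\{\mathbb P:\mathbb P(A)=\mu(A)\text{ for all }A\in\mathcal A\},\qquad \Delta(\mathcal A,\mu):=\sup_{\mathcal D(\mathcal A,\mu)}\Phi-\inf_{\mathcal D(\mathcal A,\mu)}\Phi .$$

A *refinement scheme* is a deterministic rule that starts from the partition $\{K\}$. In each round it uses the answers so far either to stop, or to name a finite Borel refinement of the current partition and receive the masses of its cells. It is *$\varepsilon$-accurate* if, for every $\mu$, it stops at a partition $\Pi$ with $\Delta(\Pi,\mu)\le\varepsilon$. We seek
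$$N(\varepsilon):=\min_{\varepsilon\text{-accurate schemes}}\ \sup_\mu\ (\text{number of cells in the final partition}).\tag{1}$$
Each additional cell costs one elicited probability, so $N(\varepsilon)-1$ is the number of probabilities required.

Robust bounds for a given partition are well understood (see Moreno and Cano, 1991; Lavine, 1991). Salako and Muhammad (2026) characterise the extremal priors by Dinkelbach-type fixed points. Their Proposition 4.1 shows, for continuous $f,g$, that the gap vanishes with the mesh of the partition. For Lipschitz $f,g$, that argument gives $N(\varepsilon)=O(\varepsilon^{-d})$. How best to elicit partial specifications is left open in Salako and Muhammad (2025, Section 3.4). Choosing further questions in the light of the current bounds is known as interactive elicitation (see Berger, 1994; Liseo et al., 1996; Moreno et al., 1996). We know of no optimal rates in that literature.

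The closest quantitative work concerns constant $g$ and questions of the form $\mu(f<a)$. The task is then to integrate a monotone function. This takes order $\varepsilon^{-1}$ evaluations, and adaptive deterministic methods do no better than non-adaptive ones in the worst case (see Kiefer, 1957; Novak, 1992; Gaillard et al., 2023). General bounds on the gain from adaption, such as those of Krieg et al. (2024), also concern linear problems. Ratios behave differently.

This paper contributes three results: **i)** it finds the exact order of $N(\varepsilon)$, through a Dinkelbach-type elicitation algorithm and a lower bound that holds for arbitrary Borel cells; **ii)** it finds the exact orders when the number of rounds is fixed and when the questions are randomised; and **iii)** it finds the leading term, and the order of the second term, when the elicited events may overlap.

Section 2 states the results and the algorithm. Section 3 classifies analytic objectives and treats a Markov chain prediction problem. Section 4 discusses the origin of the logarithm and what remains open. Proofs are in the appendices.

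## 2. Methodology

We first relate the gap to the variation of a single function within the cells. That function depends on the unknown value $\Phi(\mu)$. We then determine the cost of learning this value while refining.

Throughout, $\varepsilon$ is sufficiently small and $|\cdot|$ denotes length or area when applied to sets. The notation $a\asymp b$ means that $a/b$ lies between positive constants independent of $\varepsilon$. The constants in the upper bounds of this section depend only on $c$, and on the number of rounds when that is fixed.

**Definition 2.1** (Dinkelbach difference; cf. Dinkelbach, 1967; Salako and Muhammad, 2026). For $s\in\mathbb R$, put $h_s:=f-sg$.

**Definition 2.2** (Planar objective). The pair $(f,g)$ is *planar* if $\{(f(\mathbf x),g(\mathbf x)):\mathbf x\in K\}$ has positive area.

For example, a $C^1$ pair is planar if $\nabla f$ and $\nabla g$ are linearly independent at some point.

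### 2.1. Gap Estimates and Fixed-Point Partitions

For a finite Borel partition $\Pi$, define
$$D(\Pi,\mu):=\min_m\mathbb E_\mu\big|h_{\Phi(\mu)}-m\big|,$$
where $m$ ranges over the functions that are constant on each cell. Cellwise medians attain the minimum. Refining $\Pi$ cannot increase $D$.

**Proposition 2.3** (Gap estimates). *Let $\phi=\Phi(\mu)$. Then*
$$D(\Pi,\mu)\le\Delta(\Pi,\mu)\le\frac2c\sum_{A\in\Pi}\mu(A)\Big(\sup_Ah_\phi-\inf_Ah_\phi\Big).$$
*If $h_\phi$ has a density bounded by $b$ under $\mu$, then every partition with $\Delta(\Pi,\mu)\le\varepsilon$ has at least $1/(8b\varepsilon)$ cells.*

*Proof.* See Appendix A. ∎

**Remarks:** Slicing $K$ along level sets of $h_\phi$ achieves gap $\varepsilon$ with $O(\varepsilon^{-1})$ cells, in any dimension. This partition is a fixed point: it certifies the value of $\phi$, but it can be drawn only when $\phi$ is already known. A scheme must also keep the cuts that it made with earlier estimates of $\phi$.

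Our schemes share the following construction. For $\theta>0$, round $g$ upwards and put
$$\bar g:=\theta\lceil g/\theta\rceil,\qquad \tilde g:=\bar g-g\in[0,\theta),\qquad u_s:=f+s\tilde g,\qquad G:=\mathbb E_\mu[\bar g]\ge c.$$
Then
$$h_s=u_s-s\bar g,\qquad \phi=\mathbb E_\mu[u_\phi]/G,\qquad |u_s-u_{s'}|\le\theta|s-s'|.\tag{2}$$
Note that $0\le\phi\le1/(2c)$. If $\theta\le c/36$ and $0\le s\le1/(2c)$, then $u_s$ takes values in $[0,1)$. To *make the cut* $(s,a)$ is to refine the current partition by the set $\{u_s<a\}$. This may split many cells, and each split counts in (1).

### 2.2. Solutions to Problem (1) and Its Variants

Let $N_k(\varepsilon)$ be the value of (1) over schemes that use at most $k$ rounds. The case $k=1$ is non-adaptive elicitation.

**Theorem 2.4** (A fixed number of rounds). *For each $k\ge1$, $N_k(\varepsilon)=O(\varepsilon^{-1-1/k})$. If $(f,g)$ is planar, then*
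$$N_k(\varepsilon)\asymp\varepsilon^{-1-1/k}.$$

*Proof.* See Appendix B. ∎

The main result shows that unlimited rounds do not reach order $\varepsilon^{-1}$.

**Theorem 2.5** (Unrestricted refinement). *For all $f,g$, $N(\varepsilon)=O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$. If $(f,g)$ is planar, then*
$$N(\varepsilon)\asymp\frac{\sqrt{\log(1/\varepsilon)}}{\varepsilon}.$$

*Proof.* See Appendix C for the upper bound and Appendix D for the lower bound. ∎

Equivalently, the smallest gap that $n$ cells can guarantee has order $\sqrt{\log n}/n$. The following algorithm attains this rate, with $T=\log_2(1/\varepsilon)+O(1)$.

> **Algorithm 2.6** (Dinkelbach-type elicitation). Choose an integer $T\ge2$. Put $\theta:=c/36$ and $T_0:=T-\lceil\log_2T\rceil$. Refine by the level sets of $\bar g$, compute $G$, and set $s_1:=0$. For $t=1,\dots,T$, let $\nu_t$ be the law of $u_{s_t}$ under $\mu$, and proceed as follows.
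>
> 1. If $t\le T_0$ (a *bisection stage*), start from the interval $[0,1)$. While some current interval $I$ has $|I|\,\nu_t(I)>4^{-t}$, make the cut $(s_t,\operatorname{mid}I)$ and replace $I$ by its halves.
> 2. If $t>T_0$ (a *uniform stage*), make the cuts $(s_t,j2^{-t})$ for $0<j<2^t$.
> 3. Compute $\widehat E_t:=\sum_I\nu_t(I)\operatorname{mid}I$ over the resulting intervals, and set $s_{t+1}:=\min\{\widehat E_t/G,\,1/(2c)\}$.

**Remarks:** The rule in step 1 is essentially that of Novak (1992) for monotone functions. Its error at stage $t$ can be of order $2^{-t}$, and using that bound at every stage gives only $O(\varepsilon^{-1}\log(1/\varepsilon))$ cells. The improvement comes from Lemma C.2, which shows that one prior cannot produce the worst-case error at many stages.

A *randomised* scheme may choose its questions at random, but must always finish with gap at most $\varepsilon$. Let $N^{\rm ran}(\varepsilon)$ be the least achievable supremum, over $\mu$, of the expected number of cells.

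**Theorem 2.7** (Randomised refinement). *For all $f,g$, $N^{\rm ran}(\varepsilon)=O(\varepsilon^{-1})$. If $(f,g)$ is planar, then $N^{\rm ran}(\varepsilon)\asymp\varepsilon^{-1}$.*

*Proof.* See Appendix E. ∎

An *overlapping* scheme is a deterministic rule that names finitely many Borel sets in each round. It receives their probabilities, but not those of their intersections (cf. Proposition 2.3 of Salako and Muhammad, 2026). Let $N^{\rm ov}(\varepsilon)$ be the least worst-case number of sets that guarantees gap at most $\varepsilon$. Let $N_k^{\rm ov}(\varepsilon)$ be the same quantity for at most $k$ rounds.

**Theorem 2.8** (Overlapping events). *If $(f,g)$ is planar then, for each $k\ge1$,*
$$N_k^{\rm ov}(\varepsilon)=\Big(1+\frac1k\Big)\log_2\frac1\varepsilon+O(1),$$
*and*
$$\frac12\log_2\log\frac1\varepsilon-O(1)\ \le\ N^{\rm ov}(\varepsilon)-\log_2\frac1\varepsilon\ \le\ \log_2\log\frac1\varepsilon+O(1).$$
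*The upper bounds hold for all $f,g$.*

*Proof.* See Appendix F. ∎

## 3. Applications

### 3.1. A Trichotomy for Analytic Objectives

For analytic objectives, only three behaviours occur.

**Corollary 3.1.** *Let $f,g$ be analytic on a neighbourhood of $K$.*

1. *If $f/g$ is constant on $K$, then $N(\varepsilon)=1$.*
2. *If $f/g$ is not constant and $\nabla f,\nabla g$ are linearly dependent throughout $K$, then $N(\varepsilon)\asymp N_1(\varepsilon)\asymp\varepsilon^{-1}$.*
3. *Otherwise, $N(\varepsilon)\asymp\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ and $N_1(\varepsilon)\asymp\varepsilon^{-2}$.*

*Proof.* See Appendix G. ∎

In particular, adaptive refinement cannot improve the rate for an analytic one-parameter model.

### 3.2. Next-State Prediction for a 2-State Markov Chain

Consider a chain with states $0$ (success) and $1$ (failure). Let $p$ and $q$ be the probabilities of moving to state $1$ from states $0$ and $1$, respectively. Suppose $(p,q)\in[a,1-a]^2$ with $0<a<\frac12$, and rescale this square to $K$. A history that starts and ends in state $0$, with transition counts $n_{ij}$, has likelihood
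$$g=(1-p)^{n_{00}}p^{n_{01}}(1-q)^{n_{10}}q^{n_{11}}.$$
The predictive probability of a further success corresponds to $f=(1-p)g$. The Jacobian determinant of $(f,g)$ is $-g\,\partial g/\partial q$.

If the history is failure-free, this determinant vanishes, and one round with $O(\varepsilon^{-1})$ cells suffices. A single observed failure makes the pair planar. One round then requires order $\varepsilon^{-2}$ cells, two rounds require order $\varepsilon^{-3/2}$, and unlimited rounds require order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$.

Posterior probabilities of parameter sets are easier in every model. If $f$ is a multiple of $g\mathbf 1_B$, the image of $(f,g)$ lies on two line segments. A fixed partition into $O(\varepsilon^{-1})$ cells then suffices, by Proposition 2.3.

## 4. Discussion: Interpretation, Limitations, and Extensions

The logarithm has a geometric interpretation. In the $(f,g)$-plane, the ideal cells are thin strips parallel to the level lines of $h_\phi$. Cuts made at scale $2^{-t}$ use an estimate of $\phi$, and an error of $\tau_t2^{-t}$ makes them cross a proportion of about $\tau_t$ of the final strips. An unfavourable prior creates this error by tilting its mass by a relative amount $\tau_t$ within the current cells. If $\sum_t\tau_t^2$ is large, however, the prior becomes concentrated and is cheaper to elicit. Over $T\approx\log(1/\varepsilon)$ scales the worst choice is $\tau_t\approx T^{-1/2}$, which breaks each strip into about $\sqrt T$ pieces. The same balance governs the maximal variation of a bounded martingale (Mertens and Zamir, 1977). Most of the work in Appendix D goes into showing that disconnected or finely interlaced cells cannot avoid these crossings.

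The results are worst-case statements about an assessor whose answers are exact and come from one prior. The questions depend on $f$ and $g$, and hence on the observed data. The lower bounds remain valid under any practical restriction on the sets that may be named. The upper bounds may not, particularly in Theorem 2.8, whose events are defined by binary digits.

Two questions remain. We have not determined the second-order term of $N^{\rm ov}(\varepsilon)$ beyond the factor of two in Theorem 2.8. Also, the bisection stages use many rounds, and we do not know the fewest rounds with which the rate of Theorem 2.5 can be attained.

# Appendices

A dyadic interval of *level* $t$ has the form $[j2^{-t},(j+1)2^{-t})$ with $j\in\mathbb Z$. A dyadic square of level $t$ is a product of two such intervals. The letter $C$ denotes constants that depend only on $c$, and also on $k$ in Appendix B.

## A. Proof of Proposition 2.3

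Since $\mathbb E_\mu[h_\phi]=0$, every prior $\mathbb P$ satisfies
$$\Phi(\mathbb P)-\phi=\frac{\mathbb E_{\mathbb P}[h_\phi]-\mathbb E_\mu[h_\phi]}{\mathbb E_{\mathbb P}[g]}.\tag{A.1}$$
For feasible $\mathbb P$, bounding the numerator cell by cell gives the upper estimate.

Let $m$ be a cellwise median of $h_\phi$. Put $v:=\operatorname{sign}(h_\phi-m)$ where $h_\phi\ne m$. On the rest of each cell $A$, give $v$ a constant value in $[-1,1]$ such that $\int_Av\,d\mu=0$. This is possible because $m$ is a median. Then $\mathbb E_\mu[vh_\phi]=D(\Pi,\mu)$. For $|\zeta|\le1$, the *tilted prior* $(1+\zeta v)\mu$ is feasible, and
$$\Phi\big((1+\zeta v)\mu\big)-\phi=\frac{\zeta\,D(\Pi,\mu)}{\mathbb E_\mu[g]+\zeta\,\mathbb E_\mu[vg]}.\tag{A.2}$$
The denominator lies in $[c,1]$. Taking $\zeta=1$ gives the lower estimate.

Finally, suppose $\Pi$ has $n$ cells and gap at most $\varepsilon$. Markov's inequality and the density bound give $\frac12\le\mu(|h_\phi-m|\le2\varepsilon)\le4\varepsilon bn$. ∎

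**The reference prior.** The lower bounds for planar pairs use the following prior. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel map between Polish spaces has a universally measurable right inverse on its image. By Lusin's theorem, such a right inverse of $(f,g)$ is continuous on some compact set $Z\subseteq[0,\frac12]\times[c,1]$ with $|Z|>0$. We identify $Z$ with its copy in $K$, so that $f(z)=x$ and $g(z)=y$ for $z=(x,y)\in Z$.

Let $\lambda$ be the uniform distribution on $Z$, and put $\phi_0:=\Phi(\lambda)$ and $D_0:=D(\{K\},\lambda)$. Under $\lambda$, each $h_s$ has a density bounded by $1/|Z|$. Hence $D(\Pi,\lambda)>0$ for every finite $\Pi$. Also $D_0\le\mathbb E_\lambda|h_{\phi_0}|\le2\mathbb E_\lambda[f]\le1$.

## B. Proof of Theorem 2.4

Say that cuts $(s,a)$ and $(s',a')$ *cross* if $s\ne s'$ and $|a-a'|\le\theta|s-s'|$.

**Lemma B.1** (Cells and gap). *Let $\Pi$ be generated by the level sets of $\bar g$ and by $n$ cuts, among which there are $X$ crossing pairs. Then $\Pi$ has at most $\lceil1/\theta\rceil(1+n+X)$ cells. If $u_s$ takes values in $[0,1)$ and the cuts include $(s,jw)$ for all integers $0<j<1/w$, then*
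$$\Delta(\Pi,\mu)\le\frac2c\big(w+\theta|s-\phi|\big).$$

*Proof.* The function $\bar g$ takes at most $\lceil1/\theta\rceil$ values. Within each of its level sets, a cell is determined by the position of $(f,\tilde g)\in\mathbb R\times[0,\theta]$ relative to the half-planes $\{x+sy<a\}$. Add these half-planes one at a time. The regions of the strip are convex, so any region split by the new half-plane meets the segment $\{x+sy=a,\ 0\le y\le\theta\}$. Along this segment, membership of an earlier half-plane changes at most once, and only if the two cuts cross. The new cut therefore adds at most one region, plus one for each earlier cut that it crosses.

The bound on the gap follows from (2) and Proposition 2.3. ∎

*Step 1: the upper bound.* Let $1/\theta\ge36/c$ be an integer, and put $s_1:=0$. In round $j=1,\dots,k$, make the cuts $(s_j,i\theta^j)$ for $0<i<\theta^{-j}$. In round $1$, also refine by the level sets of $\bar g$. Update $s_j$ as in step 3 of Algorithm 2.6. By (2),
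$$|s_{j+1}-\phi|\le\big(\theta^j+\theta|s_j-\phi|\big)/c,$$
so $|s_j-\phi|\le C\theta^{j-1}$. For $j<j'$, a cut of round $j$ crosses at most $1+2\theta|s_j-s_{j'}|\theta^{-j'}\le C\theta^{j-j'}$ cuts of round $j'$. Thus $n+X\le C\theta^{-k}$. Lemma B.1 gives at most $C\theta^{-k-1}$ cells and a gap of at most $C\theta^k$. Choose $\theta\asymp\varepsilon^{1/k}$.

*Step 2: the lower bound.* Run an $\varepsilon$-accurate $k$-round scheme on $\lambda$. Let $\Pi_j$ be its partitions, and put $D_j:=D(\Pi_j,\lambda)$. The last $D_j$ is at most $\varepsilon<D_0$, so some round $j$ has
$$D_j/D_{j-1}\le(\varepsilon/D_0)^{1/k}.$$
Tilt $\lambda$ within the cells of $\Pi_{j-1}$, with $\zeta=\frac12$. By (A.2), this gives a prior $\mu'\ge\lambda/2$ whose value $\phi'$ satisfies $\phi'-\phi_0\ge D_{j-1}/2$.

On $\mu'$, the scheme still names $\Pi_j$, and it stops at a refinement $\Pi'$ with $D(\Pi',\mu')\le\varepsilon$. Let $m$ and $m'$ attain $D_j$ and $D(\Pi',\mu')$. By Markov's inequality, a set of $\lambda$-measure at least $\frac12$ satisfies both
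$$|x-\phi_0y-m|\le4D_j\qquad\text{and}\qquad|x-\phi'y-m'|\le8\varepsilon.$$
Within one cell of $\Pi'$, these conditions confine $(x,y)$ to a parallelogram of area
$$\frac{128\,\varepsilon D_j}{\phi'-\phi_0}\le256\,\varepsilon\,(\varepsilon/D_0)^{1/k}.$$
So $\Pi'$ has at least $|Z|D_0^{1/k}\varepsilon^{-1-1/k}/512$ cells. ∎

## C. Proof of the Upper Bound in Theorem 2.5

For a probability measure $\nu$ on $[0,1)$ and a half-open interval $J\subset\mathbb R$, put $H_J:=\sqrt{|J|\,\nu(J)}$. The *descendants* of $J$ are $J$ itself and the intervals obtained from it by repeated halving.

**Lemma C.1** (Number of bisections). *At most $4\cdot2^tH_J$ descendants $I$ of $J$ have $H_I>2^{-t}$.*

*Proof.* Put $R:=2^tH_J$. Among the $2^j$ descendants of depth $j$, at most $\min\{2^j,2^{-j}R^2\}$ have $H_I>2^{-t}$, because their masses sum to $\nu(J)$. The sum of these bounds over $j\ge0$ is at most $4R$. ∎

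The next lemma uses a square-function estimate modelled on the $\beta$-numbers of Jones (1990), together with the standard shift of a dyadic grid by one third (see Okikiolu, 1992).

**Lemma C.2** (Square-summable errors). *Let $U$ be a random variable in $[0,1)$. There are numbers $\gamma_t\ge0$, with $\sum_{t\ge1}\gamma_t^2$ bounded by an absolute constant, for which the following holds. Let $U'\in[0,1)$ satisfy $|U'-U|\le\delta$, and let $\widehat E$ be the estimate produced by a stage-$t$ bisection of the law of $U'$. Then*
$$|\widehat E-\mathbb E[U]|\le2^{-t}\gamma_t+9\delta.$$

*Proof.* Let $\nu,\nu'$ be the laws of $U,U'$. Put $F(a):=\nu((-\infty,a))$, and define $F'$ likewise. Then $F(a-\delta)\le F'(a)\le F(a+\delta)$. Below, $H_J$ always refers to $\nu$.

Let $\mathcal J$ consist of the descendants of $[0,4)$ and $[-\frac83,\frac43)$. For $J\in\mathcal J$, let $\ell_J$ be the affine function that agrees with $F$ at the endpoints of $J$, and put
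$$\beta_J:=\frac{\sup_{\bar J}|F-\ell_J|}{\nu(J)}\in[0,1].$$
Let the halves $J_0,J_1$ of $J$ have masses $\frac12(1\pm\alpha_J)\nu(J)$, where $\alpha_J\in[0,1]$. If $\nu(J)=0$, set $\alpha_J=\beta_J=0$.

*Step 1: $\sum_{J\in\mathcal J}\beta_J^2H_J$ is bounded by an absolute constant.* We have
$$H_J-H_{J_0}-H_{J_1}=H_J\Big(1-\tfrac12\sqrt{1+\alpha_J}-\tfrac12\sqrt{1-\alpha_J}\Big)\ge\tfrac18\alpha_J^2H_J.$$
Both roots have $H_J=2$. Hence the $H_J$ of any one depth sum to at most $4$, and $\sum_J\alpha_J^2H_J\le32$.

Write $q_J:=\beta_J^2H_J$. We claim that
$$q_J\le100\,\alpha_J^2H_J+\tfrac34(q_{J_0}+q_{J_1}).\tag{C.1}$$
This is immediate if $\nu(J)=0$ or $\alpha_J>\frac1{10}$. Otherwise $p_i:=\nu(J_i)/\nu(J)\le0.55$, and comparing $\ell_J$ with $\ell_{J_i}$ gives $\beta_J\le\alpha_J/2+\max_ip_i\beta_{J_i}$. Moreover,
$$p_i^2\beta_{J_i}^2H_J=\sqrt2\,p_i^{3/2}q_{J_i}\le0.6\,q_{J_i}.$$
So (C.1) follows from $(a+b)^2\le5a^2+\frac54b^2$.

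Let $B_j\le4$ be the sum of $q_J$ at depth $j$. Summing (C.1) over the depths below $n$ gives $\frac14\sum_{j<n}B_j\le3200+\frac34B_n$. This proves Step 1.

*Step 2: the error on one interval.* Let $I$ be a final interval of the bisection. Since $t\ge1$, it has a parent $\hat I$, and
$$|I|\,\nu'(I)\le4^{-t}<|\hat I|\,\nu'(\hat I).$$
Its error $r_I:=\big|\int_I(u-\operatorname{mid}I)\,\nu'(du)\big|$ is at most $\frac12|I|\nu'(I)$. If $|I|<4\delta$, this gives $r_I\le2\delta\nu'(I)$.

Suppose instead that $|I|\ge4\delta$. The closed $\delta$-neighbourhood of $\hat I$ has length at most $\frac52|I|$. The grids $8|I|\mathbb Z$ and $\frac43+8|I|\mathbb Z$ are at distance $\frac83|I|$ from each other, so this neighbourhood avoids one of them. It therefore lies in some $J\in\mathcal J$ with $|J|=8|I|$. Since $\nu(J)\ge\nu'(\hat I)$, we have $H_J>2^{-t}$. We claim that
$$r_I\le64\cdot4^{-t}\beta_J+8\delta\,\nu'(I).\tag{C.2}$$
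This is immediate if $\beta_J>\frac1{64}$. Otherwise, on $\bar I$,
$$|F'-\ell_J|\le\omega:=\nu(J)\big(\beta_J+\delta/|J|\big)\le\tfrac3{64}\nu(J).$$
Hence $\nu'(I)\ge\frac18\nu(J)-2\omega\ge\frac1{32}\nu(J)$. By Fubini's theorem, $r_I$ is the absolute value of the integral over $I$ of $F'$ minus its chord on $I$. So $r_I\le2|I|\omega$, and substituting $\nu(J)\le32\nu'(I)$ gives (C.2).

*Step 3: summation.* Each $J$ is used by at most eight intervals $I$, and $|\mathbb E[U']-\mathbb E[U]|\le\delta$. The asserted error bound therefore holds with
$$\gamma_t:=512\cdot2^{-t}\sum_{J\in\mathcal J:\,H_J>2^{-t}}\beta_J.$$
By Lemma C.1, this sum has at most $16\cdot2^t$ terms. The Cauchy–Schwarz inequality then shows that $\sum_t\gamma_t^2$ is at most an absolute constant times
$$\sum_J\beta_J^2\sum_{t:\,2^{-t}<H_J}2^{-t}\le2\sum_J\beta_J^2H_J.$$
Step 1 completes the proof. ∎

We now analyse Algorithm 2.6.

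*Step 1: accuracy of the iterates.* Put $e_t:=2^t|s_t-\phi|$. For bisection stages, apply Lemma C.2 with $U=u_\phi$, $U'=u_{s_t}$ and $\delta=\theta|s_t-\phi|$. For uniform stages, the same error bound holds with $\gamma_t:=1$. Since $9\theta/G\le\frac14$, (2) gives
$$e_{t+1}\le\tfrac12e_t+2\gamma_t/c,\qquad e_1\le1/c.\tag{C.3}$$
Thus $e_t\le C$ for all $t$, and by Cauchy–Schwarz,
$$\sum_{t\le T}e_t\le C\Big(1+\sum_{t\le T}\gamma_t\Big)\le C\big(\sqrt T+\log T\big)\le C\sqrt T.\tag{C.4}$$
Stage $T$ is uniform, so the final gap is at most $C2^{-T}$ by Lemma B.1.

*Step 2: distribution of the cuts.* Let $n_t(Q)$ be the number of cuts $(s_t,a)$ of stage $t$ with $a\in Q$. Consider a bisection stage and a dyadic interval $Q\subseteq[0,1)$. Every such $a$ in the interior of $Q$ is the midpoint of a bisected descendant of $Q$. By Lemma C.1,
$$n_t(Q)\le2+8\cdot2^t\sqrt{|Q|\,\nu_t(Q)}.\tag{C.5}$$
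This bound has a spare factor of two, which is used in Appendix E. In particular, every stage $t$ has at most $C2^t$ cuts.

*Step 3: crossings.* For $t<t'$, let $X_{t,t'}$ count the crossings between stages $t$ and $t'$. If stage $t'$ is uniform, each cut of stage $t$ crosses at most $1+2\theta|s_t-s_{t'}|2^{t'}$ of its cuts. Hence
$$X_{t,t'}\le C\big(2^t+2^{t'}e_t\big).\tag{C.6}$$

Now suppose both are bisection stages, with $s_t\ne s_{t'}$. Let $\ell$ be the least power of two with $\ell\ge\theta|s_t-s_{t'}|$. Then $\ell\le1$ and $2^t\ell\le C(e_t+e_{t'})\le C$. Let $Q$ range over the dyadic subintervals of $[0,1)$ of length $\ell$. By (C.5),
$$n_t(Q)^2\le4n_t(Q)+256\cdot4^t\ell\,\nu_t(Q),\qquad\text{so}\qquad\sum_Qn_t(Q)^2\le C2^t.$$
Crossing cuts have their thresholds in equal or adjacent intervals, a relation we write $Q\sim Q'$. Applying (C.5) to stage $t'$, and then Cauchy–Schwarz,
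$$X_{t,t'}\le\sum_{Q\sim Q'}n_t(Q)\Big(2+8\cdot2^{t'}\sqrt{\ell\,\nu_{t'}(Q')}\Big)\le C\big(2^t+2^{t'}\sqrt{e_t+e_{t'}}\big).\tag{C.7}$$

*Step 4: the number of cells.* By (C.7), the pairs with $t'\le T_0$ contribute at most $CT2^{T_0}\le C2^T$ crossings. By (C.6) and (C.4), the other pairs contribute at most $C2^T\sqrt T$. Lemma B.1 gives at most $C2^T\sqrt T$ cells. Taking $T=\log_2(1/\varepsilon)+O(1)$ completes the proof. ∎

## D. Proof of the Lower Bound in Theorem 2.5

The following lemma handles cells of arbitrary shape. It concerns colourings of two lines by colours that are mostly localised. If the shift between the lines is known only approximately at each scale, then corresponding points rarely receive the same colour at every scale. The chain argument in its proof resembles the analysis of the odd-cycle game (see Feige et al., 2007).

**Lemma D.1** (Multiscale mismatch). *There are absolute constants $\eta,\kappa\in(0,1)$ and $M_0\ge2$ with the following property. Let $M\ge M_0$ and $T\ge1$ be integers. For each dyadic interval $J$ of level $1,\dots,T$, let $\chi_J,\chi'_J$ be Borel maps from $\mathbb R$ to a finite set of colours, and give each colour $i$ a centre $m_J(i)\in\mathbb R$.*

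*Given a point $(\xi,\xi')$ and a level $t$, let $J$ be the level-$t$ interval containing $\xi'-\xi$. Say that the point* matches *at level $t$ if $\chi_J(\xi)=\chi'_J(\xi')$, and that it* strays *at level $t$ if*
$$|\xi-m_J(\chi_J(\xi))|>M2^{-t}.$$
*Then, in each dyadic square of level $0$, the points that match at all $T$ levels and stray at no more than $\eta T$ levels have area at most $2e^{-\kappa T/M}$.*

*Proof.* By translation, take the square to be $S_0=[0,1)^2$. Steps 1–3 treat a single block of $M$ levels, and Step 4 iterates.

Let $\Gamma$ be the set of points that match at levels $1,\dots,M$ and stray at no more than $M/100$ of them. Let $A,B\subseteq[0,1)$ be Borel sets of positive length, and let $\mathbb Q$ be the uniform distribution on $A\times B$. For a dyadic square $S\subseteq S_0$, put
$$Y(S):=\frac{\mathbb Q(S)}{|S|},\qquad Y'(S):=\frac{\mathbb Q(S\cap\Gamma)}{|S|}.$$
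Call $S$ *regular* if both numbers lie in $[0.95,1.05]$.

*Step 1: many chains contain an irregular square.* Fix a level $t$ with $M/2<t\le M$. Let $S(u,v)$ be the square of level $t+2$ with lower left corner $2^{-t-2}(u,v)$. For integers $p,q$, the *chain* $(p,q)$ consists of the $40M$ squares
$$S(u,u+4q+1),\quad S(u,u+4q+2),\qquad 20Mp\le u<20M(p+1).$$
These form a staircase, in which consecutive squares have a common first or second factor. Throughout the chain, $\xi'-\xi$ lies in the single interval $J=[q2^{-t},(q+1)2^{-t})$.

The chains for a given $t$ are disjoint and cover half of $S_0$. Their diameter is $O(M2^{-M/2})$. So, if $M_0$ is large, those contained in $S_0$ have total area at least $\frac14$. We consider only these.

Let $S$ be a regular square of a chain. Under $\mathbb Q(\cdot\mid S)$, the colours $\chi_J(\xi)$ and $\chi'_J(\xi')$ are independent. Their laws $(a_i)$ and $(b_i)$ depend only on the first and second factor of $S$, respectively. Since $\sum_ia_ib_i\ge Y'(S)/Y(S)>0.9$, some colour has $a_i>0.9$ and $b_i>0.8$. Consecutive regular squares must share this colour.

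Suppose every square of a chain is regular, with common colour $i$. At least half of its $20M$ columns lie wholly outside the interval $|\xi-m_J(i)|\le M2^{-t}$, since that interval meets at most $8M+1$ columns. In each square $S$ of such a column, points with $\chi_J(\xi)=i$ stray at level $t$. Those that also belong to $\Gamma$ have $\mathbb Q$-mass at least $(0.95-0.105)|S|\ge0.8|S|$. So the points of $\Gamma$ in this chain that stray at level $t$ have $\mathbb Q$-mass at least $0.4$ times the area of the chain.

Each point of $\Gamma$ strays at no more than $M/100$ of the levels $1,\dots,M$. Summed over $t$, the wholly regular chains therefore have area at most $M/40$. Summed over $t$, the remaining chains have area at least $M/8-M/40=M/10$.

*Step 2: the irregular squares cover a fixed area.* Choose one irregular square from each remaining chain. Let $E_t$ be the union of those chosen for level $t$. Then $\Sigma:=\sum_t|E_t|\ge1/400$.

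Let $t<t'$ and $R:=2^{t'-t}$. A square $S$ of level $t+2$ consists of $R^2$ squares of level $t'+2$. It meets chains for level $t'$ with at most $2R$ values of $q$ and at most $R/(20M)+2$ values of $p$. Hence
$$\frac{|E_{t'}\cap S|}{|S|}\le\frac1{10M}+\frac4R.$$
These bounds sum to at most $5$ over $t<t'\le M$. It follows that $\int(\sum_t\mathbf 1_{E_t})^2\le11\Sigma$. By Cauchy–Schwarz,
$$\Big|\bigcup_tE_t\Big|\ge\frac\Sigma{11}\ge\frac1{4400}.$$

*Step 3: contraction of a weight.* The function
$$\psi(y,y'):=\tfrac13(1+y+y')-(yy')^{1/3}$$
is convex and non-negative on $[0,\infty)^2$, and vanishes only at $(1,1)$. So it has a positive lower bound outside $[0.95,1.05]^2$.

Let $\mathcal S$ be the family of squares of level $2M$ in $S_0$. Apply Jensen's inequality on each maximal irregular square of level at most $M+2$. By Step 2, $\sum_{S\in\mathcal S}|S|\,\psi(Y(S),Y'(S))\ge2c_0$ for an absolute constant $c_0\in(0,\frac12)$. Since $\sum_{\mathcal S}|S|Y(S)=1$ and $Y'\le Y$, this gives
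$$\sum_{S\in\mathcal S}|S|\,\big(Y(S)Y'(S)\big)^{1/3}\le1-2c_0.\tag{D.1}$$

Define a *piece* to be a product $P$ of two Borel sets, together with a dyadic square $S\supseteq P$. Its level is that of $S$, and its *weight* is $|S|^{1/3}|P|^{2/3}$. The weight is at least $|P|$. We will cover $\Gamma\cap(A\times B)$ by pieces of level $2M$.

On all but a proportion $2^{-M}$ of the squares $S\in\mathcal S$, the difference $\xi'-\xi$ stays in one dyadic interval of level $M$. On such a square the colourings at levels $1,\dots,M$ are fixed, and straying depends only on $\xi$. So $\Gamma\cap(A\times B)\cap S$ is a union of products $P_j=A_j\times B_j$, indexed by colour sequences, with the $A_j$ disjoint and the $B_j$ disjoint. Cauchy–Schwarz gives $\sum_j|P_j|^{1/2}\le|(A\times B)\cap S|^{1/2}$. By Hölder's inequality, these pieces have total weight at most
$$|S|^{1/3}\Big(\sum_j|P_j|^{1/2}\Big)^{2/3}\Big(\sum_j|P_j|\Big)^{1/3}\le|A\times B|^{2/3}\,|S|\,\big(Y(S)Y'(S)\big)^{1/3}.$$
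On each exceptional square, use the single piece $(A\times B)\cap S$. By Hölder's inequality, these have total weight at most $2^{-M/3}|A\times B|^{2/3}$.

Enlarge $M_0$ so that $2^{-M_0/3}\le c_0$. By (D.1), the cover has total weight at most $(1-c_0)|A\times B|^{2/3}$. This is $1-c_0$ times the weight of the piece $A\times B\subseteq S_0$.

*Step 4: iteration.* Put $L:=\lfloor T/(2M)\rfloor$. For $0\le b<L$, let $\Gamma_b$ be the set of points that match at levels $2Mb+1,\dots,2Mb+M$ and stray at no more than $M/100$ of them.

Fix $\mathcal B\subseteq\{0,\dots,L-1\}$, and start from the piece $S_0$, which has weight $1$. For $b=0,1,\dots$ in turn, replace each piece of level $2Mb$ by pieces of level $2M(b+1)$ as follows, discarding null pieces.

- If $b\in\mathcal B$, rescale its square to $S_0$ and use Step 3 to cover its intersection with $\Gamma_b$. The definitions of matching and straying are preserved by this rescaling. The weight is multiplied by at most $1-c_0$.
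- If $b\notin\mathcal B$, cut the piece along the smaller squares. By Hölder's inequality, the weight does not increase.

Therefore
$$\Big|S_0\cap\bigcap_{b\in\mathcal B}\Gamma_b\Big|\le(1-c_0)^{\#\mathcal B}.$$

Suppose $L\ge1$, so that $T\le4ML$. A point counted in the lemma belongs to all but at most $100\eta T/M\le400\eta L$ of the sets $\Gamma_b$. The area of these points is thus at most
$$\sum_{j\le400\eta L}\binom Lj(1-c_0)^{L-j}\le\Big(\frac2{c_0}\Big)^{400\eta L}\Big(1-\frac{c_0}2\Big)^L.$$
Choose $\eta$ so that $400\eta\log(2/c_0)\le c_0/4$, and put $\kappa:=c_0/16$. The last expression is then at most $e^{-c_0L/4}\le e^{-\kappa T/M}$. If $L=0$, the asserted bound exceeds $1$. ∎

Now fix an $\varepsilon$-accurate scheme that never uses more than $n$ cells. With $Z,\lambda,\phi_0,D_0$ as in Appendix A, put
$$w_t:=2^{-t-1}D_0,\qquad T:=\lfloor\log_2(w_0/\varepsilon)\rfloor,\qquad\tau:=\frac1{6\sqrt T},\qquad\ell:=4\tau w_0\le1.$$
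Then $\varepsilon\le w_T<2\varepsilon$. Let $\delta$ be uniform on $[0,1)$, and write $\mathbf E$ for expectation over $\delta$. Let $\delta_t$ be the midpoint of the level-$t$ dyadic interval containing $\delta$. Put
$$\phi:=\phi_0+\ell\big(\delta-\tfrac12\big),\qquad\phi_t:=\phi_0+\ell\big(\delta_t-\tfrac12\big).$$
Given $\delta_t$, the increment $\phi_{t+1}-\phi_t$ equals $\pm\tau w_t$ with equal probabilities. Also $|\phi-\phi_T|\le w_T$.

*Step 1: a sequence of unfavourable priors.* We construct priors $\mu_t=\rho_t\lambda$ for $0\le t\le T$, each depending only on $\delta_t$, with $\Phi(\mu_t)=\phi_t$. Start from $\mu_0=\lambda$.

Given $\mu_t$, run the scheme on it. Let $\Pi_t$ be the first partition of this run with $D(\Pi_t,\mu_t)\le w_t$. It exists by Proposition 2.3, and it has at most $n$ cells. We check inductively that it is not the initial partition of the run. For $t=0$ this holds because $D_0>w_0$.

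Let $\Pi_t^-$ be the predecessor of $\Pi_t$, so that $D:=D(\Pi_t^-,\mu_t)>w_t$. Let $v$ be the function from Appendix A for the pair $(\Pi_t^-,\mu_t)$, and put
$$a:=\mathbb E_{\mu_t}[g],\qquad b:=\mathbb E_{\mu_t}[vg],\qquad q:=\frac{\tau w_t}D\le\tau,\qquad\zeta_\pm:=\frac{\pm qa}{1\mp qb}.$$
Since $|b|\le a\le1$ and $\tau\le\frac16$,
$$|\zeta_\pm|\le2\tau,\qquad|\zeta_++\zeta_-|\le4\tau^2.\tag{D.2}$$
Set $\mu_{t+1}:=(1+\zeta_\pm v)\mu_t$, with the sign of $\phi_{t+1}-\phi_t$. By (A.2), $\Phi(\mu_{t+1})=\phi_{t+1}$.

The priors $\mu_t$ and $\mu_{t+1}$ agree on the cells of $\Pi_t^-$. So their runs name the same partitions up to and including $\Pi_t$. Moreover, $\mu_{t+1}\ge(1-2\tau)\mu_t$ and $|h_{\phi_{t+1}}-h_{\phi_t}|\le\tau w_t$, which give
$$D(\Pi_t^-,\mu_{t+1})\ge(1-2\tau)D-\tau w_t>(1-3\tau)w_t\ge w_{t+1}.$$
Hence $\Pi_{t+1}$ comes after $\Pi_t^-$ in the new run. It is therefore not the initial partition, and it refines or equals $\Pi_t$.

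*Step 2: most points lie near the centres of their cells.* Combine (D.2) with the inequality $(1+r)^{-1}\le1-r+2r^2$, valid for $|r|\le\frac12$. This gives $\mathbf E[\rho_{t+1}^{-1}\mid\delta_t]\le(1+10\tau^2)\rho_t^{-1}$ at every point of $Z$. Consequently,
$$\mathbf E\int\rho_t^{-1}\,d\lambda\le e^{10\tau^2T}<2.$$

Put $\Lambda:=\max\{32/\eta^2,M_0\}$, and let $m_t$ attain $D(\Pi_t,\mu_t)$. Define
$$W_t:=\{(x,y)\in Z:\ |x-\phi_ty-m_t(x,y)|>\Lambda w_t\}.$$
Markov's inequality gives $\mu_t(W_t)\le1/\Lambda$. By Cauchy–Schwarz, $\mathbf E\lambda(W_t)\le\sqrt{2/\Lambda}\le\eta/4$.

Let $Z^*$ be the set of points of $Z\setminus W_T$ that belong to at most $\eta T$ of the sets $W_1,\dots,W_T$. Another application of Markov's inequality gives
$$\mathbf E|Z^*|\ge|Z|/2.\tag{D.3}$$

*Step 3: cells have short sections along the level lines of $h_\phi$.* For $z=(x,y)\in Z$, let $\sigma(z)$ be the measure of the set of $r\in\mathbb R$ for which $(x+r\phi,\,y+r)$ lies in $Z$ and in the same cell of $\Pi_T$ as $z$. We claim that
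$$\mathbf E\int_{Z^*}\sigma(z)\,dz\le\frac{12\Lambda}{\kappa\tau T}.\tag{D.4}$$

Fix $y\in[0,1]$ and $0<|r|\le1$. Change variables from $(x,\delta)$ to
$$\xi:=\frac x{r\ell},\qquad\xi':=\xi+\delta.$$
Then $dx\,d\delta=|r|\ell\,d\xi\,d\xi'$. The point $z=(r\ell\xi,\,y)$ depends only on $\xi$. The point
$$z':=(x+r\phi,\ y+r)=\big(r\ell\xi'+r(\phi_0-\ell/2),\ y+r\big)$$
depends only on $\xi'$.

A dyadic interval $J\subseteq[0,1)$ of level $t$, viewed as the interval containing $\delta=\xi'-\xi$, determines $\Pi_t$, $m_t$ and $\phi_t$. Let $\chi_J(\xi)$ and $\chi'_J(\xi')$ be the cells of $\Pi_t$ containing $z$ and $z'$, with one extra colour for points outside $Z$. Give a cell $A$ the centre $(\phi_ty+m_t(A))/(r\ell)$. Define the remaining centres and colourings arbitrarily. Put
$$M:=\Big\lceil\frac{\Lambda}{4\tau|r|}\Big\rceil,\qquad\text{so that}\qquad M_0\le M\le\frac\Lambda{2\tau|r|}.$$

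If $z\in Z\setminus W_t$, then $\xi$ is within $\Lambda w_t/(|r|\ell)\le M2^{-t}$ of its centre, so $(\xi,\xi')$ does not stray at level $t$. If $z,z'\in Z$ share a cell of $\Pi_T$, then $(\xi,\xi')$ matches at every level, because the partitions are nested.

The region $0\le x\le1$, $0\le\delta<1$ is covered by at most $6/(|r|\ell)$ dyadic squares of level $0$ in the $(\xi,\xi')$-plane. By Lemma D.1, the pairs $(x,\delta)$ for which $z\in Z^*$, $z'\in Z$, and $z,z'$ share a cell of $\Pi_T$ have measure at most
$$12\exp\big(-2\kappa\tau T|r|/\Lambda\big).$$
Integrating over $r$ and $y$ proves (D.4).

*Step 4: counting the cells.* Fix $\delta$ and a cell $A$ of $\Pi_T$. On $A\cap Z^*$, the coordinate $u=x-\phi y$ lies in an interval of length $4\Lambda w_T$. Let $\sigma_A(u)$ be the measure of $\{y:(u+\phi y,\,y)\in A\cap Z^*\}$. By Cauchy–Schwarz,
$$\int_{A\cap Z^*}\sigma(z)\,dz\ge\int\sigma_A(u)^2\,du\ge\frac{|A\cap Z^*|^2}{4\Lambda w_T}.$$
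Summing over at most $n$ cells gives $\int_{Z^*}\sigma\ge|Z^*|^2/(4\Lambda w_Tn)$. Take expectations, and apply Jensen's inequality, (D.3) and (D.4):
$$\frac{|Z|^2}{16\Lambda w_Tn}\le\frac{12\Lambda}{\kappa\tau T}.$$
Since $\tau T=\sqrt T/6$ and $w_T<2\varepsilon$,
$$n\ge\frac{\kappa|Z|^2}{2304\,\Lambda^2}\cdot\frac{\sqrt T}\varepsilon.$$
As $T=\log_2(1/\varepsilon)+O(1)$, this is the required bound. ∎

## E. Proof of Theorem 2.7

The lower bound follows from the last part of Proposition 2.3, applied to $\lambda$.

For the upper bound we use the randomised quadrature of Novak (1992). Run Algorithm 2.6 with $T_0:=T-1$ and the following change to each bisection stage. Choose an independent uniform point $a_I$ in each final interval $I$, make the cut $(s_t,a_I)$, and set
$$\widehat E_t:=\sum_I|I|\,\nu_t\big([a_I,1)\big).$$

Conditionally on the earlier stages, $\widehat E_t$ has mean $\int_0^1\nu_t([a,1))\,da=\mathbb E_\mu[u_{s_t}]$. It is a sum of at most $5\cdot2^t$ independent terms, each confined to an interval of length $|I|\nu_t(I)\le4^{-t}$. Write $\mathbf E$ for expectation over the random choices. Then $\gamma_t:=2^t|\widehat E_t-\mathbb E_\mu[u_{s_t}]|$ satisfies
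$$\gamma_t\le5,\qquad\mathbf E\gamma_t^2\le5\cdot2^{-t}.$$
The recursion (C.3) holds with these $\gamma_t$. So $e_t\le C$ always, and $\mathbf Ee_t\le C2^{-t/2}$. In particular, the final gap is always at most $C2^{-T}$.

The number of final intervals that meet a dyadic interval $Q$ is one more than the number of bisection points in its interior. So (C.5) still holds with the random cuts included, and hence so do (C.6) and (C.7). These give
$$\mathbf EX_{t,t'}\le C\big(2^t+2^{t'}2^{-t/4}\big).$$
The sum over $t<t'\le T$ is at most $C2^T$. Apply Lemma B.1 with $T=\log_2(1/\varepsilon)+O(1)$. ∎

## F. Proof of Theorem 2.8

*Step 1: the lower bounds.* Given an overlapping scheme that uses at most $n$ sets, elicit instead the atoms generated by its sets. This gives a refinement scheme with at most $2^n$ cells and the same number of rounds. Its feasible class is no larger. Hence $N^{\rm ov}\ge\log_2N$ and $N^{\rm ov}_k\ge\log_2N_k$, and Theorems 2.4 and 2.5 apply.

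*Step 2: a scheme based on digits.* Small errors in earlier rounds are absorbed by redundancy in the digits, as in the encoders of Daubechies et al. (2006).

Call a function *determined* if it is a linear combination of $1$ and the indicators of the sets already named. Its expectation is known, and is the same under every feasible prior. Choose an integer $q\ge1$ and $\theta>0$ such that $\varrho:=2^{-q}+2\theta/c\le1$, and put $w_t:=\frac12\varrho^{t-1}$. In the first round, name the sets on which the binary digits of the integer $\bar g/\theta$ equal $1$. There are at most $\log_2(1/\theta)+2$ of them, and they make $\bar g$ determined.

Before round $t$, the scheme holds a number $s_t$ and a determined function $v_t$ with
$$0\le u_{s_t}-v_t\le w_t\ \text{ on }K,\qquad|s_t-\phi|\le w_t/c.\tag{F.1}$$
For $t=1$, take $s_1=0$ and $v_1=0$. In round $t$, name the $q$ sets given by the first $q$ binary digits of $(u_{s_t}-v_t)/w_t\in[0,1]$. This yields a determined function $v'$ with $0\le u_{s_t}-v'\le2^{-q}w_t$. Put $s_{t+1}:=\mathbb E_\mu[v']/G$. By (2),
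$$|s_{t+1}-\phi|\le\big(2^{-q}w_t+\theta w_t/c\big)/c\le w_{t+1}/c.$$
Thus $|s_{t+1}-s_t|\le2w_t/c$. So $u_{s_{t+1}}-v'$ takes values in a known interval of length $2^{-q}w_t+2\theta w_t/c=w_{t+1}$. Adding a constant to $v'$ gives a function $v_{t+1}$ that satisfies (F.1).

After $k$ rounds, $h_\phi$ differs from the determined function $v_{k+1}-\phi\bar g$ by $u_\phi-v_{k+1}$. This difference takes values in an interval of length $2w_{k+1}$. By (A.1), the gap is at most $2\varrho^k/c$. At most $kq+\log_2(1/\theta)+2$ sets have been named.

*Step 3: choice of parameters.* For fixed $k$, take $\theta=2^{-q}$ and $q=\frac1k\log_2(1/\varepsilon)+O(1)$. The number of sets is at most $(k+1)q+2$.

For unrestricted rounds, take $q=1$ and $\theta=c/(4k)$. Then $\varrho^k\le e\,2^{-k}$, so $k=\log_2(1/\varepsilon)+O(1)$ suffices. The number of sets is at most $k+\log_2k+O(1)$. ∎

## G. Proof of Corollary 3.1

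Case 1 is immediate. In case 3, the gradients are independent at some interior point of $K$, so the image of $(f,g)$ contains an open set. Theorems 2.4 and 2.5 apply.

In case 2, the image of $(f,g)$ is a compact subanalytic subset of the plane, and it has zero area by Sard's theorem. Every such set is a finite union of points, vertical segments and graphs of bounded monotone functions on bounded intervals. This follows from o-minimality (van den Dries, 1986), together with the monotonicity and cell decomposition theorems (van den Dries, 1998, Chapter 3). So the image meets $O(\varepsilon^{-1})$ squares of a grid of mesh $\varepsilon$. The preimages of these squares form a partition whose gap is $O(\varepsilon)$ for every prior, by Proposition 2.3. Hence $N(\varepsilon)\le N_1(\varepsilon)=O(\varepsilon^{-1})$.

For the reverse bound, choose $\phi$ strictly between the extreme values of $f/g$. Then $h_\phi$ passes from a negative to a positive value along some segment in $K$, and so takes every value in some interval $[-a,a]$ with $a>0$. Let $\mu$ be the law of the first point of the segment at which $h_\phi$ equals a uniform random number in $[-a,a]$. Then $\mathbb E_\mu[h_\phi]=0$, so $\Phi(\mu)=\phi$, and $h_\phi$ has density $1/(2a)$ under $\mu$. Proposition 2.3 gives $N(\varepsilon)\ge a/(4\varepsilon)$. ∎
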